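# How Many Agents Does Test-Time Risk Adaptation Need? A Threshold at Margin √2 and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time risk adaptation reuses a frozen library of risk-neutral agents when a danger region is announced after training. We determine how large that library must be. The danger region is a union of $q$ unit Euclidean balls, placed anywhere. The library must match the return of every policy, and its exposure to the region may exceed by at most $\varepsilon$ that policy's exposure to the balls enlarged by a margin $\kappa$. We prove that a library size independent of the dimension, state and action spaces, dynamics and horizon exists **if and only if $\kappa>\sqrt2$**. For every such $\kappa$ and fixed $q$, the optimal size is $\varepsilon^{-qE(\kappa)}$ up to constants and one logarithmic factor. The integer $E(\kappa)$ is the time that the map $y\mapsto y^2+(1-\kappa^{-2})/2$ takes to carry $0$ past $1/\kappa$. Mixing two risk-neutral agents at test time attains this size. Below $\sqrt2$, exponentially many agents in the dimension are necessary. We also characterize all hazard classes that admit an environment-independent library size.

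## 1 Introduction

A robot is trained, validated and shipped. Later, an operator marks a few regions that it should stay out of. Retraining is not allowed, so the robot must respond with behavior it already has. TRAM [1] proposes to meet such requests with a library of risk-neutral agents, scored at test time by an occupancy-based risk. The proposal depends on a basic question: *can a library of bounded size be ready for every danger region?*

**Why Existing Guarantees Fall Short.** The bound in [1] contains a term $(4L+K)c$, where $L$ and $K$ are the Lipschitz constant and magnitude of the risk and $c$ is its weight. This term does not shrink as agents are added. The later version [2] compares with a risk-neutral optimum, and its library theorem assumes the inclusion of occupancy hulls that one would like to establish. One could train an agent for each point of a grid of danger regions, but that grid grows with the workspace and is exponential in its dimension.

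**What Is Needed.** A useful guarantee should compete with retraining, bound the risk that the deployed policy actually incurs, and use a number of agents that does not depend on the environment.

**Our Answer.** Such a guarantee is possible when the retrained competitor keeps a safety margin, and we find exactly how much margin is required. The contributions are as follows.

1. **A sharp threshold.** For Euclidean danger regions, the library size is environment-independent exactly when the margin exceeds $\sqrt2$ (Theorem 4.1).
2. **The exact exponent.** For every larger margin and every number of balls, we determine the optimal power of $1/\varepsilon$ (Theorem 4.1). Switching rules such as TRAM cannot lower it (Theorem 4.3).
3. **A general characterization.** A hazard class has bounded library size exactly when its ladders have bounded length (Theorem 4.4).
4. **A construction from rollouts.** A dimension-free library can be trained without enumerating hazards (Proposition 4.5).

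## 2 Related Works

Successor features and generalized policy improvement (GPI) [3] transfer across rewards, and [4] adds return variance. Occupancy-based risks are studied in [5]. Covering a $k$-dimensional task space gives library sizes of order $\varepsilon^{-k}$ [6]. Other work studies the computation of good policy portfolios [7, 8], or proves safety when a library approximates the admissible policies [9]. These results do not give a dimension-free library size.

The closest combinatorial results concern finitely many forbidden *elements*: representative families [10, 11] and replacement path coverings [12, 13]. The tree in Section 4.3 follows the branching idea of [11, 14]. Our danger regions are overlapping balls, each of which may contain arbitrarily many states.

Several geometric ideas are borrowed. Our ladders are the semi-ladders of [15], whose metric form is the scatter dimension [16, 17]. Tracking the radius of an enclosing ball is a standard coreset argument [18]. The constant $\sqrt2$ is known from streaming farthest-point problems, and our example below the threshold adapts the antipodal construction used there [19]. Dimension-free nets for balls with a margin appear in [20, 21]. A net must hit every heavy ball of one measure, whereas we must choose among many measures one that is light on a given ball. To our knowledge, the library theorems and the exponent $E(\kappa)$ are new.

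**Table 1: Comparison with earlier library guarantees.**

| Work | Revealed at test time | Library size | Limitation |
|---|---|---|---|
| TRAM [1, 2] | reward and risk | given | error does not vanish |
| Task covering [6] | $k$ parameters | order $\varepsilon^{-k}$ | exponential in dimension |
| Path coverings [12, 13] | $q$ failed edges | about $(\text{path length})^q$ | deterministic, depends on horizon |
| **This paper** | $q$ balls in any dimension | $\tilde\Theta(\varepsilon^{-qE(\kappa)})$ | margin $\kappa>\sqrt2$, which is necessary |

## 3 Problem Formulation

### 3.1 Preliminaries

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$, in which the available actions may depend on the state. The occupancy measure and normalized return of a policy are

$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi(S_t=s,A_t=a),\qquad J(\pi)=\langle d^\pi,r\rangle. \tag{1}$$

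The occupancies of all policies, including history-dependent ones, form a polytope $\mathcal K$. Its vertices are occupancies of deterministic stationary policies [22].

A **mixture** draws one agent at the start of the episode and follows it. Its occupancy is the corresponding average. An agent is **risk-neutral** if it maximizes expected return for its own source reward, as in [1].

Each state may have a **position** in a set $X$, such as joint angles or a learned embedding. For $D\subseteq X$, the **exposure** $d(D)$ is the total occupancy of the states positioned in $D$.

### 3.2 Test-Time Adaptation Problem

A **hazard** is a pair $D\subseteq D^+\subseteq X$, consisting of a danger set and its enlargement. The main example, with closed balls and **margin** $\kappa\ge1$, is

$$D=\bigcup_{k=1}^qB(x^k,1),\qquad D^+=\bigcup_{k=1}^qB(x^k,\kappa). \tag{2}$$

The library is built for a given MDP before the hazard is known.

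**Definition 3.1.** A set of agents is an *$\varepsilon$-library* for a hazard class $\mathcal H$ if, for every $(D,D^+)\in\mathcal H$ and every policy $\pi$, some mixture $\hat\pi$ of the agents satisfies

$$J(\hat\pi)\ge J(\pi),\qquad d^{\hat\pi}(D)\le d^\pi(D^+)+\varepsilon. \tag{3}$$

Let $n(\mathcal H,\varepsilon)$ be the supremum, over finite MDPs with positions in $X$, of the smallest size of an $\varepsilon$-library. Write $n_m(q,\kappa,\varepsilon)$ for the class (2) in Euclidean $\mathbb R^m$. Throughout, $0<\varepsilon\le1/10$.

The target reward is fixed for simplicity. If it is only known to lie within $\zeta$ of one of $R$ rewards in sup norm, the union of their $R$ libraries gives (3) with a return loss of $2\zeta$.

### 3.3 Limitations of Simpler Formulations

**L1: Some margin is necessary.** If $\kappa=1$, the library size is unbounded even for one interval on a line. We show this after Theorem 4.4.

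**L2: Source tasks cannot be chosen blindly.** No fixed margin removes the dependence on dimension if the source rewards ignore the dynamics.

**Proposition 3.2.** *Let $m\ge2$ and $q=1$. Let $R_1,\dots,R_n:\mathbb R^m\to\mathbb R$ be possibly random Borel rewards of position, chosen independently of the MDP. In some MDP, their optimal agents form an $\varepsilon$-library with probability at most $(2n+2)e^{-m/(8\kappa^2)}$. Ties are broken by the first coordinate of the next position.*

*Proof.* See Appendix E. □

## 4 Proposed Approach: Libraries Built from Unmet Requests

### 4.1 The Library

Put $\delta=\varepsilon/2$. A **request** is a hazard together with a budget $\alpha\in\{0,\delta,\dots,\lceil1/\delta\rceil\delta\}$ for which the program

$$V=\max\{\langle d,r\rangle:\ d\in\mathcal K,\ d(D^+)\le\alpha\} \tag{4}$$

is feasible. An occupancy $d$ **serves** the request if $\langle d,r\rangle\ge V$ and $d(D)\le\alpha+\delta$.

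**Algorithm 1: Greedy library.** While some request is not served by a stored occupancy:

1. Choose an unserved request with the largest $V$.
2. Store an optimal vertex $d_i$ of its program (4).
3. Write $d_i$ as a mixture of at most two risk-neutral agents (Lemma A.1), and add them to the library.

### 4.2 Theoretical Insights

Define

$$\omega=\tfrac12(1-\kappa^{-2}),\qquad y_1=0,\qquad y_{t+1}=y_t^2+\omega,\qquad E(\kappa)=\#\{t\ge1:y_t\le1/\kappa\}. \tag{5}$$

If $\kappa>\sqrt2$, then $\omega>1/4$, the sequence increases to infinity, and $E(\kappa)$ is finite.

| $\kappa$ | $>1+\sqrt2$ | $2$ | $\sqrt3$ | $1.6$ | $\kappa\downarrow\sqrt2$ |
|---|---|---|---|---|---|
| $E(\kappa)$ | 1 | 2 | 4 | 6 | $\sim2\sqrt2\,\pi/\sqrt{\kappa^2-2}$ |

In the last entry $\pi=3.14\ldots$; see Appendix D.

**Theorem 4.1 (Threshold and exponent).**

*(a) Let $\kappa>\sqrt2$ and $E=E(\kappa)$. There is a constant $C_\kappa$ such that, for all $q$ and $\varepsilon$,*

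$$(20qE)^{-qE}\,\varepsilon^{-qE}\ \le\ \sup_m n_m(q,\kappa,\varepsilon)\ \le\ (2q)^{C_\kappa q}\,\varepsilon^{-qE}\log(1/\varepsilon).$$

*Algorithm 1 attains the upper bound with deterministic risk-neutral agents. The lower bound allows arbitrary agents.*

*(b) If $1\le\kappa<\sqrt2$, then $n_m\ge\exp\big(m(2-\kappa^2)^2/(8\kappa^4)\big)$. If $\kappa=\sqrt2$ and $m\ge2$, then $n_m\ge m+1$.*

*(c) For every $\kappa>1$, $n_m\le C(4q/\varepsilon)^q\big(1+\frac4{\kappa-1}\big)^{qm}\log(1/\varepsilon)$, where $C$ is absolute. Hence $n_m=2^{\Theta(m)}$ for fixed $q$, $\varepsilon$ and $1<\kappa<\sqrt2$.*

*Proof.* See Appendices A–C. □

The same library serves every attitude toward exposure.

**Corollary 4.2.** *Let $c>0$, and let $f:[0,\infty)\to\mathbb R\cup\{\infty\}$ be nondecreasing. Both are revealed with the hazard. Deploy the stored mixture $\hat\pi$ that maximizes $\langle d_i,r\rangle-cf(d_i(D))$. Then*

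$$J(\hat\pi)-cf\big(d^{\hat\pi}(D)\big)\ \ge\ \sup_\pi\Big[J(\pi)-cf\big(d^\pi(D^+)+\varepsilon\big)\Big].$$

*Proof.* By Lemma A.1, for every $\pi$ some stored mixture satisfies (3). □

For $L$-Lipschitz $f$, the loss against retraining on $D^+$ is at most $cL\varepsilon$. The corollary also covers the barrier $f(u)=-\log(\tau-u)$ and the hard constraint $u\le\tau$, with the competitor held to threshold $\tau-\varepsilon$. In every case the risk on the left is that of the policy actually run.

State-by-state switching does not improve the exponent.

**Theorem 4.3 (Other mechanisms).** *Let $N\ge2$ be any of the lower bounds in Theorem 4.1(a,b). There is a family of MDPs on which every mechanism achieving (3) obeys the following bounds.*

*(a) If it chooses its first action from the hazard and a stored record of the MDP, the record takes at least $2^N$ values.*

*(b) If it sees the MDP only through the occupancies of $n$ deterministic stationary agents, started from the current state or state-action pairs, then $n\ge N/(3+2\log_2N)$.*

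*Proof.* See Appendix C. □

Action values and successor features are functions of these occupancies, so part (b) covers GPI and TRAM with such agents.

For a general hazard class, a **ladder** of length $\ell$ consists of hazards $(D_i,D_i^+)$ and points $p_i$, $i\le\ell$, with $p_i\notin D_i^+$ and $p_i\in D_j$ whenever $i<j$.

**Theorem 4.4 (General hazards).** *There is an absolute constant $C$ for which the following hold.*

*(a) If $\ell$ is the supremum of the ladder lengths of $\mathcal H$, then*

$$\ell\le n(\mathcal H,\varepsilon)\le C(4/\varepsilon)^{\ell+1}\log(1/\varepsilon).$$

*In particular, $n(\mathcal H,\varepsilon)$ is finite if and only if $\ell$ is.*

*(b) For the class (2) in any metric space, $\kappa\ge3$ implies $n\le C(4/\varepsilon)^q\log(1/\varepsilon)$.*

*(c) For cubes, that is, balls of $\ell_\infty^m$, if $\kappa<3$ and $\varepsilon\le1/40$, then $n\ge e^{m/8}$.*

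*Proof.* See Appendices B and C. □

The critical margin is therefore $\sqrt2$ for round regions and $3$ for cubes. On the line with $\kappa=1$, the centers $x_i=1-1/i$ and points $p_i=x_{i+1}+1$ form an infinite ladder, which proves L1.

### 4.3 A Practical Implementation: Training from Rollouts

Algorithm 1 searches over all requests. At the price of a larger exponent, we can instead place training hazards where earlier agents have been.

Fix $\kappa>\sqrt2$, a budget $\alpha$ and a failure probability $\beta$. Put

$$t=\frac{\kappa^2-2}{4\kappa^2},\qquad T=q\big(1+\lfloor(\kappa t)^{-2}\rfloor\big),\qquad K=\Big\lceil\frac1\delta\ln\frac{T+1}\beta\Big\rceil.$$

Build a tree. For each label $k\le q$, a node holds either nothing or a ball $B(z_k,b_k)$. The root holds nothing. At each node:

1. Maximize return subject to $d(U)\le\alpha$, where $U=\bigcup_kB(z_k,\kappa-b_k)$. Discard the node if this is infeasible.
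2. Sample $K$ states independently from the solution's occupancy, using rollouts of geometric length.
3. For each sampled position $p\notin U$ and each label $k$, create a child $(p,k)$. If label $k$ holds nothing, give it $B(p,1)$. Otherwise replace $(z_k,b_k^2)$ by $(z_k+t(p-z_k),\,b_k^2-\kappa^2t^2)$, and omit the child if the last number is negative.

At test time, start at the root. While some sample $p$ of the current node lies in $B(x^k,1)\setminus U$ for some $k$, move to child $(p,k)$. Deploy the policy of the node where the walk stops.

**Proposition 4.5.** *The tree has at most $(qK)^{T+1}$ nodes, and the walk computes $O(qKT)$ distances. For each fixed request with budget $\alpha$, the deployed policy serves it with probability at least $1-\beta$.*

*Proof.* See Appendix E. □

## 5 Conclusions

A library of bounded size can be ready for any $q$ round danger regions, in any environment, exactly when its competitor keeps a margin above $\sqrt2$. The recursion (5) gives the power of $1/\varepsilon$ that each margin costs.

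The results assume shared dynamics and risks that increase with discounted exposure. They do not cover the variance and divergence risks of [1]. It remains open whether the logarithmic factor is needed and whether a rollout-based construction can attain the optimal exponent.

# Appendix

## A From Libraries to Blocking Sequences

A **blocking sequence** of length $N$ consists of hazards $(D_i,D_i^+)$, grid budgets $\alpha_i$, and finitely supported measures $d_i$ on $X$ of mass at most one, such that

$$d_i(D_i^+)\le\alpha_i\quad\text{for all }i,\qquad d_i(D_j)>\alpha_j+\delta\quad\text{for all }i<j. \tag{6}$$

**Lemma A.1.** *Algorithm 1 terminates, and its $N$ iterations form a blocking sequence. It returns at most $2N$ deterministic risk-neutral agents. For every hazard and policy, some stored mixture satisfies (3).*

*Proof.* **Step 1: Termination.** A request matters only through its budget and the states positioned in $D$ and $D^+$, so there are finitely many to consider. Since $D_i\subseteq D_i^+$, the occupancy $d_i$ serves request $i$.

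**Step 2: Blocking.** Let $i<j$. Request $j$ was unserved when request $i$ was chosen, so $\langle d_i,r\rangle=V_i\ge V_j$. Yet $d_i$ does not serve request $j$. Hence $d_i(D_j)>\alpha_j+\delta$.

**Step 3: Coverage.** Given a hazard and $\pi$, round $d^\pi(D^+)$ up to a grid budget $\alpha$. This request has $V\ge J(\pi)$. An occupancy serving it has exposure at most $\alpha+\delta\le d^\pi(D^+)+\varepsilon$.

**Step 4: Risk-neutrality.** A vertex of the intersection of $\mathcal K$ with one halfspace is a vertex of $\mathcal K$ or lies on an edge. So $d_i$ mixes at most two deterministic stationary policies. By LP duality, $d_i$ maximizes $\langle d,r-\lambda\mathbf 1_{D_i^+}\rangle$ over $\mathcal K$ for some $\lambda\ge0$. Each component of positive weight maximizes it too, and so takes optimal actions for this reward at every state it visits. Assigning optimal actions at the other states leaves its occupancy unchanged. □

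It remains to bound the length of blocking sequences. Put

$$\Lambda=\sum_{h=0}^{\lceil1/\delta\rceil}\frac1{h+1}=O(\log(1/\varepsilon)).$$

**Lemma A.2 (A popular point).** *In a blocking sequence, let $I$ be a nonempty set of indices larger than $i$.*

*(a) Some point $p$ lies in $D_j$ for at least $\delta|I|/\Lambda$ indices $j\in I$ that share a budget.*

*(b) If $\alpha_j=\alpha_i$ for all $j\in I$, then some point $p\notin D_i^+$ lies in $D_j$ for at least $\delta|I|$ indices $j\in I$.*

*Proof.* (a) Let $I_h=\{j\in I:\alpha_j=h\delta\}$. By the definition of $\Lambda$, some $h$ has $(h+1)|I_h|\ge|I|/\Lambda$. By (6),

$$\sum_{j\in I_h}d_i(D_j)>(h+1)\delta|I_h|\ge\delta|I|/\Lambda.$$

The left side is the integral of $\#\{j\in I_h:p\in D_j\}$ against a measure of mass at most one, so some $p$ attains the bound.

(b) Here (6) gives $d_i(D_j\setminus D_i^+)>\delta$ for every $j\in I$. Average in the same way over $X\setminus D_i^+$. □

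## B Proof of the Upper Bounds

For $w=(1-t)u+tv$ in Euclidean space,

$$\|x-w\|^2=(1-t)\|x-u\|^2+t\|x-v\|^2-t(1-t)\|u-v\|^2. \tag{7}$$

Fix $\kappa>\sqrt2$ and $E=E(\kappa)$. Since $\omega>1/4$ and $y_{E+1}>1/\kappa$, continuity gives $\eta=\eta(\kappa)\in(0,1)$ such that the map

$$F(y)=y^2+\omega-\eta/\kappa^2$$

satisfies $F(0)>1/4$ and $F^{\circ E}(0)>1/\kappa$. This map is increasing on $[0,\infty)$, and $F(y)>y$ for all $y$.

**Lemma B.1 (Two ways to shrink a ball).** *Let $0\le y\le1/\kappa$, let $b^2=1-\kappa^2y^2$, and let $v\in B(z,b)$.*

*(a) Every $x\in B(z,b)$ with $\|x-v\|^2>2b^2+2\eta$ satisfies $\|x-w\|^2\le b^2-\eta^2$, where $w=z-\eta(v-z)$.*

*(b) Let $\|p-v\|>\kappa$. Every $x\in B(p,1)$ with $\|x-v\|^2\le2b^2+2\eta$ satisfies $\|x-w\|^2\le1-\kappa^2F(y)^2$, where $w=p+F(y)(v-p)$.*

*Proof.* (a) Expanding $\|x-v\|^2$ around $z$ gives $\langle x-z,v-z\rangle<-\eta$. Therefore $\|x-w\|^2\le b^2-2\eta^2+\eta^2b^2\le b^2-\eta^2$.

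(b) Put $t=F(y)$. Then $0<t<\kappa^{-2}+\omega<1$. By (7) and $2\kappa^2\omega=\kappa^2-1$,

$$\|x-w\|^2\le(1-t)+t(2b^2+2\eta)-t(1-t)\kappa^2=1-2\kappa^2tF(y)+\kappa^2t^2=1-\kappa^2F(y)^2.\qquad\square$$

**Proof of the upper bound in Theorem 4.1(a).** Take a blocking sequence of length $N\ge2$, with centers $x_j^k$. We repeatedly shrink a nonempty index set $I$ until one index remains. Only some rounds lose a factor depending on $\delta$, and we show that there are at most $qE$ of those.

Each label $k\le q$ is *free* or *located*. A located label carries a number $y^{(k)}\in[0,1/\kappa]$, and the centers $\{x_j^k:j\in I\}$ lie in a ball of squared radius $b_k^2=1-\kappa^2(y^{(k)})^2$. This property survives passing to a subset of $I$. Initially all labels are free.

**Step 1: First round.** Apply Lemma A.2(a) to $i=1$ and the remaining indices. For some label $k$, at least a $1/q$ fraction of the resulting indices have $x_j^k\in B(p,1)$. Keep these, and locate $k$ with $y^{(k)}=0$. At least $\delta N/(2q\Lambda)$ indices remain, and they share a budget. Call this an *expensive* round on label $k$.

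**Step 2: Splitting.** While $|I|\ge2$, let $i=\min I$. Call $j\in I\setminus\{i\}$ *$k$-distant* if $k$ is located and $\|x_j^k-x_i^k\|^2>2b_k^2+2\eta$. Call $j$ *near* if it is not distant for any label. These $q+1$ classes cover $I\setminus\{i\}$, so one of them has size at least $(|I|-1)/(q+1)\ge|I|/(4q)$.

**Step 3: Cheap rounds.** If that class consists of $k$-distant indices, keep it. By Lemma B.1(a) with $v=x_i^k$, we may lower $b_k^2$ by $\eta^2$, which raises $y^{(k)}$.

**Step 4: Expensive rounds.** If it is the near class, apply Lemma A.2(b) to it and take the most frequent label. This gives a point $p$, a label $k$ and at least $\delta|I|/(4q^2)$ near indices $j$ with

$$\|x_j^k-p\|\le1,\qquad\|x_i^k-p\|>\kappa.$$

Keep these indices. If $k$ was free, locate it with $y^{(k)}=0$. Otherwise Lemma B.1(b), with $v=x_i^k$, lets us replace $y^{(k)}$ by $F(y^{(k)})$.

In Steps 3 and 4 the retained set is nonempty. So the new squared radius is nonnegative, and $y^{(k)}\le1/\kappa$ still holds.

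**Step 5: Counting.** No round decreases $y^{(k)}$, so each label has at most $\eta^{-2}$ cheap rounds. After $s\ge1$ expensive rounds on label $k$, monotonicity of $F$ gives $y^{(k)}\ge F^{\circ(s-1)}(0)$. Since $F^{\circ E}(0)>1/\kappa$, we have $s\le E$. Multiplying the losses gives

$$N\le\Lambda\,(4q)^{q/\eta^2}\,(4q^2/\delta)^{qE}.$$

Lemma A.1 completes the proof. □

**Proof of Theorem 4.1(c).** Apply Lemma A.2(a) once, and then Lemma A.2(b) repeatedly with $i=\min I$. In each round keep the most frequent label $k$, so that the retained centers $x_j^k$ lie in $B(p,1)$. Cover this ball by at most $(1+4/(\kappa-1))^m$ balls of radius $(\kappa-1)/2$, and keep the most populated one.

Afterwards the centers with label $k$ are within $\kappa-1$ of each other. That label cannot recur, because recurrence needs $\|x_j^k-p\|\le1$ and $\|x_i^k-p\|>\kappa$. So there are at most $q$ rounds, and $N\le\Lambda(2q/\delta)^q(1+4/(\kappa-1))^{qm}$. □

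**Proof of the upper bounds in Theorem 4.4.** Apply Lemma A.2(a), obtaining a point $p_0$. Then apply Lemma A.2(b), with $i_s$ the smallest surviving index, until one index $j$ survives. This gives points $p_1,\dots,p_T$, and $N\le\Lambda(2/\delta)^{T+1}$.

By construction, $p_s\notin D_{i_s}^+$ for $s\ge1$, and $p_{s'}\in D_{i_s}$ for $0\le s'<s$. So rounds $1,\dots,T$ form a ladder and $T\le\ell$. This proves (a).

For (b), the same two facts give $\operatorname{dist}(p_{s'},p_s)>\kappa-1\ge2$. All $T+1$ points lie in $D_j$, and each of its $q$ unit balls holds at most one of them. Hence $T+1\le q$. □

## C Proof of the Lower Bounds

A **separated family** of size $N\ge2$ and gap $g$ consists of hazards and finitely supported probability measures $\nu_1,\dots,\nu_N$ with

$$\nu_i(D_i^+)=0,\qquad\nu_i(D_j)\ge g\quad\text{for all }j\ne i.$$

**Lemma C.1.** *If such a family exists and $\varepsilon\le g/10$, then $n(\mathcal H,\varepsilon)\ge N$, and both conclusions of Theorem 4.3 hold for $N$.*

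*Proof.* **Step 1: The MDPs.** For $\xi\in\{0,1\}^N$, build an MDP with $r=0$ and $\gamma^2=1/2$. At the initial state, action $a\in\{0,1\}$ leads to a state $s_a$. These three states have no position. At $s_a$, action $j\le N$ leads to an absorbing state with a single action. Its position is drawn from $\nu_j$ if $a=\xi_j$, and from $(\nu_1+\nu_2)/2$ otherwise.

**Step 2: Forced behavior.** Consider hazard $j$. The action pair $(\xi_j,j)$ has zero exposure to $D_j^+$. Every other pair has exposure at least $\gamma^2g/2=g/4$ to $D_j$. A policy satisfying (3) against the first pair must therefore play it with probability at least $1-4\varepsilon/g\ge3/5$.

**Step 3: Mixtures.** For each $j$, some agent must play $(\xi_j,j)$ with probability at least $3/5$. No agent does so for two values of $j$, so $N$ agents are needed.

**Step 4: Other mechanisms.** The more likely first action under hazard $j$ is $\xi_j$. Thus the stored record determines $\xi$, and it takes at least $2^N$ values.

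Now consider a deterministic stationary agent. Its occupancies from the initial state, and from that state with either action, are determined by its three decisions and two bits of $\xi$. This leaves at most $2\cdot N^2\cdot4$ possibilities. Hence $(8N^2)^n\ge2^N$. □

The function $N/(3+2\log_2N)$ is increasing for $N\ge2$. So Theorem 4.3 follows once we construct separated families for Theorem 4.1(a,b).

**Lemma C.2.** *Let $\kappa>\sqrt2$, $E=E(\kappa)$ and $W\ge2$. For $q=1$, some Euclidean space contains a separated family of size $W^E$ and gap $1/(EW)$.*

*Proof.* **Step 1: Radii.** For $1\le t\le E$, put $b_t^2=1-\kappa^2y_t^2\ge0$. Put $\lambda_1=\kappa$, and $\lambda_t=(b_{t-1}^2-b_t^2)^{1/2}>0$ for $t\ge2$. Substituting $y_{t-1}^2=y_t-\omega$ gives

$$b_t^2+2\lambda_t^2=2b_{t-1}^2-b_t^2=\kappa^2(1-y_t)^2\qquad(t\ge2). \tag{8}$$

For $t=1$, the left side is $1+2\kappa^2$, which exceeds $\kappa^2(1-y_1)^2$.

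**Step 2: Centers.** Take a complete $W$-ary tree of depth $E$. Give every node its own subspace, all mutually orthogonal. In the subspace of an internal node, assign to its children $w$ the unit vectors $u_w$ of a regular simplex. Siblings then satisfy $\|u_w-u_{w'}\|^2=2+2/(W-1)>2$.

Set $z_{\rm root}=0$, and $z_w=z_{{\rm parent}(w)}+\lambda_tu_w$ for $w$ at depth $t$. For a leaf $i$, set $x_i=z_i+b_Ev_i$, where $v_i$ is a unit vector in the leaf's own subspace. If leaf $j$ descends from or equals a node $w$ at depth $t\ge1$, then

$$\|x_j-z_w\|^2=\sum_{s>t}\lambda_s^2+b_E^2=b_t^2.$$

**Step 3: Points.** Fix a leaf $i$. Let $w$, at depth $t$, be a sibling of a node $w'$ on the path to $i$. Define

$$p_{i,w}=z_w+\kappa y_t\,\frac{z_w-x_i}{\|z_w-x_i\|}.$$

By orthogonality and Step 1,

$$\|z_w-x_i\|^2=\lambda_t^2\|u_w-u_{w'}\|^2+b_t^2>\kappa^2(1-y_t)^2.$$

Therefore $\|p_{i,w}-x_i\|>\kappa y_t+\kappa(1-y_t)=\kappa$.

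Now let $j$ be a leaf in the subtree of $w$. The vector $x_j-z_w$ lies in the subspaces of that subtree, and $z_w-x_i$ is orthogonal to all of them. Hence $\|p_{i,w}-x_j\|^2=\kappa^2y_t^2+b_t^2=1$.

**Step 4: Measures.** Let $\nu_i$ average the point masses at the $E(W-1)$ points $p_{i,w}$. It gives no mass to $B(x_i,\kappa)$. Every leaf $j\ne i$ lies in the subtree of one such $w$, so $\nu_i(B(x_j,1))\ge1/(EW)$. □

**Proof of the lower bound in Theorem 4.1(a).** We may assume $20qE\varepsilon\le1$, since otherwise the claim is trivial. Put $W=\lfloor1/(10qE\varepsilon)\rfloor\ge2$. Place $q$ copies of Lemma C.2 more than $\kappa$ apart.

A hazard chooses one center from each copy, and its measure averages the $q$ corresponding measures. Two distinct hazards differ in some copy, so the gap is at least $1/(qEW)\ge10\varepsilon$. The family has size $W^{qE}\ge(20qE\varepsilon)^{-qE}$. Apply Lemma C.1. □

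**Proof of Theorem 4.1(b).** Centers may coincide, so it suffices to take $q=1$. Let $u_1,\dots,u_N$ be unit vectors with pairwise inner products at most $\tau>-1$, and put $b=(2+2\tau)^{-1/2}$. Take $x_i=bu_i$, and let $\nu_i$ be the point mass at $-bu_i$. That point is within distance one of every $x_j$ with $j\ne i$, and at distance $2b$ from $x_i$. This is a separated family of gap one whenever $\kappa^2(1+\tau)<2$.

For $\kappa=\sqrt2$, use a regular simplex, with $N=m+1$ and $\tau=-1/m$. For $\kappa<\sqrt2$, put $\tau=\kappa^{-2}-1/2$. A cap $\{u:\langle u,v\rangle\ge\tau\}$ of the unit sphere has normalized measure at most $e^{-m\tau^2/2}$ [23]. So a maximal set of such vectors has $N\ge e^{m\tau^2/2}$. □

**Proof of Theorem 4.4(c).** Greedy selection and Hoeffding's inequality give $N\ge e^{m/8}$ vectors $x_i\in\{\pm1\}^m$ with pairwise Hamming distance at least $m/4$. Let $\nu_i$ be uniform on the points $-2x_i[k]\,e_k$, $k\le m$. Each of these has $\ell_\infty$-distance three from $x_i$. It has distance one from $x_j$ whenever $x_j[k]\ne x_i[k]$. The gap is therefore at least $1/4$, and Lemma C.1 applies. □

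**Proof of the lower bound in Theorem 4.4(a).** Take any finite ladder and $\gamma=1/2$. The initial state has no position. Action $i$ earns $-8^i$ and leads to a zero-reward absorbing state at $p_i$.

Apply (3) to hazard $j$ and the policy playing action $j$, whose exposure to $D_j^+$ is zero. The exposure condition allows probability at most $2\varepsilon\le1/5$ on actions $i<j$. The return condition allows at most $1/8$ on actions $i>j$. So some agent plays $j$ with probability greater than $1/2$. These agents are distinct for distinct $j$. □

## D The Exponent Near the Threshold

This is the calculation behind the appearance of $\pi$ at the cusp of the Mandelbrot set [24]. Put $u_t=y_t-1/2$ and $\theta^2=\omega-1/4=(\kappa^2-2)/(4\kappa^2)$. Then

$$u_{t+1}=u_t+u_t^2+\theta^2.$$

Fix $a<1/10$, and take $\kappa$ close enough to $\sqrt2$ that $\theta\le a<1/\kappa-1/2$. Each step with $|u_t|>a$ advances by at least $a^2$, so only $O(a^{-2})$ indices $t\le E$ are of this kind. For each other index,

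$$\int_{u_t}^{u_{t+1}}\frac{dv}{v^2+\theta^2}=1+O(a).$$

These intervals together cover $[-a/2,a]$, so the integrals sum to $(\pi-o(1))/\theta$ as $\theta\to0$. Letting $a\to0$ gives $\theta E(\kappa)\to\pi$. □

## E Proof of the Propositions

**Proof of Proposition 3.2.** Let $\sigma$ be the uniform measure on the sphere of radius $\kappa$, and put $\beta=e^{-m/(8\kappa^2)}$.

**Step 1: Concentration.** If subsets $A,A'$ of this sphere are at distance at least one, then $\sigma(A)\sigma(A')\le\beta^2$. Indeed, join each set to the origin by segments. Midpoints of the two resulting bodies have norm at most $\kappa(1-1/(4\kappa^2))^{1/2}$, and the Brunn–Minkowski inequality gives the claim.

**Step 2: A random MDP.** Draw $x,y$ independently from $\sigma$. Draw $p_1,\dots,p_T$ independently from $\sigma$ conditioned on $B(x,1)$. The initial state has no position, and it has one action leading to an absorbing state at each of $y,p_1,\dots,p_T$. Take $r=0$, $\gamma=1/2$ and the hazard centered at $x$.

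**Step 3: Every agent fails.** Order the sphere by $R_i$, breaking ties by first coordinate, and let $G_i$ be the top set of measure $\beta$. The centers $x$ with $\sigma(G_i\cap B(x,1))=0$ are at distance at least one from the support of $\sigma|_{G_i}$. By Step 1 they have measure at most $\beta$.

Also $\Pr(y\in G_i)=\beta$, and the cap bound gives $\Pr(\|x-y\|\le\kappa)\le e^{-m/8}\le\beta$. For large $T$, the probability that the samples miss some $G_i\cap B(x,1)$ of positive measure is at most $\beta$.

Outside these events, every agent prefers some $p_s$ to $y$, so every mixture has exposure $1/2$ to $D$. Moving to $y$ has zero exposure to $D^+$, so (3) fails. The excluded events have total probability at most $(2n+2)\beta$, and averaging fixes one MDP. □

**Proof of Proposition 4.5.** Along a path, each label is initialized once and updated at most $\lfloor(\kappa t)^{-2}\rfloor$ times. The depth is therefore at most $T$. Each node has at most $qK$ children, which gives the size and time bounds.

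**Step 1: Invariant.** Along the walk, $x^k\in B(z_k,b_k)$ for every label that holds a ball. This is clear at initialization. At an update, $\|x^k-p\|\le1$ and $\|p-z_k\|>\kappa-b_k$. By (7), the squared distance from $x^k$ to the new center is at most

$$b_k^2-t\big[b_k^2+(\kappa-b_k)^2-1\big]+t^2(\kappa-b_k)^2\ \le\ b_k^2-t(\kappa^2/2-1)+t^2\kappa^2\ =\ b_k^2-\kappa^2t^2.$$

So the child is not omitted, and the invariant persists.

**Step 2: Return.** The invariant gives $U\subseteq D^+$. The program at each visited node is thus a relaxation of (4). It is feasible, and its solution $d$ has return at least $V$.

**Step 3: Exposure.** We have $d(D)\le\alpha+d(D\setminus U)$. Given the walk so far, the samples at the current node are independent draws from $d$. If $d(D\setminus U)>\delta$, the walk stops there with probability at most $e^{-\delta K}\le\beta/(T+1)$. A union bound over the at most $T+1$ visited nodes completes the proof. □
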